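# Higher-Order Conditional Random Fields: A Computational Dichotomy via the Support of the Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential family conditional random fields (CRFs) allow interactions of any order, but the learning guarantees of Yang, Ravikumar, Allen and Liu cover only pairwise ones. We study the computational cost of going further. Our models have binary responses, bounded degree, and bounded, non-degenerate coefficients. Each response has its own covariate, drawn independently from a known law $\nu$. In this setting, tractability depends only on whether $\nu$ has *finite support*. For every finitely supported $\nu$, we construct CRFs of order at most $k$ on $p$ responses whose graphs cost $p^{\Omega(k)}$ to recover with statistical queries. For every other $\nu$, a statistical query algorithm recovers the graph from $O(\log p)$ samples in time $O(p^2\log p)$, for any fixed degree and coefficient bounds. Its constants depend on these parameters and are not explicit. We also show that the statistical query barrier returns when covariates are shared by two responses, or follow the generative model from which Yang et al. derive their feature functions.

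## 1 Introduction

Conditional random fields describe the dependencies among a set of responses once a set of covariates is given. Yang et al. [1] derived a general class of such models from univariate exponential families, with factors of any size $k$. For $k=2$, they analyzed graph recovery by one penalized regression per node. They left higher orders to future work.

The difficulty at higher orders is computational. A node-wise regression then has about $p^{k-1}$ candidate terms. Without covariates, a cost of $p^{\Omega(k)}$ is believed to be unavoidable, because a Markov random field (MRF) can encode a sparse noisy parity [4, 6]. Covariates, however, perturb the model differently in every sample, and the perturbation is observed. Does this expose the higher-order factors? If so, which covariates are rich enough?

We answer these questions for bounded-degree binary CRFs with bounded, non-degenerate coefficients and one covariate per response. We show that (a) for i.i.d. covariates with any finitely supported law, the cost remains $p^{\Omega(k)}$ in the statistical query model; (b) for any known law with infinite support, time $O(p^2\log p)$ suffices at every fixed order, without incoherence or correlation decay; and (c) the statistical query barrier returns if the covariates are shared, or are generated from the responses. Thus independent Poisson covariates remove the barrier, while their binomial approximations do not. The main construction is a CRF with a non-empty graph in which any $\Omega(k)$ covariate–response pairs are *exactly* independent.

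## 2 Higher-Order CRFs with Node-wise Covariates

Let $V=\{1,\dots,p\}$, $Y\in\{-1,1\}^p$ and $X\in\mathbb R^p$, and write $y^C=\prod_{s\in C}y_s$. We consider

$$P(y\mid x)\propto\exp\Big\{H(y)+\sum_{s\in V}b_sx_sy_s\Big\},\qquad H(y)=\sum_{C\subseteq V}\theta_C\,y^C. \tag{1}$$

This is a Bernoulli instance of the general CRF in [1, Theorem 1], with linear covariate functions. Both $H$ and the $b_s$ are unknown. Nodes $s\ne t$ are adjacent if $\theta_C\neq0$ for some $C\supseteq\{s,t\}$. We write $N(s)$ for the neighborhood of $s$. The *order* is the largest $|C|$ with $\theta_C\ne0$.

The class $\mathcal M_p(d,\alpha,\lambda)$ consists of the models (1) such that

- $|N(s)|\le d$, $\ \sum_{C\ni s}|\theta_C|\le\lambda$ and $\alpha\le|b_s|\le\lambda$ for every $s$;
- every edge lies in some $C$ with $|\theta_C|\ge\alpha$.

Any order up to $d+1$ is allowed. We regard $d\ge1$ and $\alpha,\lambda>0$ as fixed while $p$ grows.

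### 2.1 Setting the Covariate Distribution

Yang et al. [1, Section 2.1] discuss two ways of completing a CRF to a joint law. The first gives $X$ its own pairwise MRF. We use the version

$$P(dx)\propto\exp\Big\{\sum_{(u,v)\in E'}\psi_{uv}(x_u,x_v)\Big\}\prod_{u\in V}\nu(dx_u), \tag{2}$$

where the graph $E'$ has degree at most $d$ and $|\psi_{uv}|\le\lambda$. The choice $E'=\emptyset$ gives i.i.d. covariates. Throughout, $\nu$ is a probability law on $\mathbb R$ other than a point mass, since a point mass reduces (1) to an MRF.

The second way requires each covariate, given all the other variables, to follow an exponential family. This is the assumption behind the feature functions of [1, Theorem 2]. We return to it in Section 4.

## 3 The Cost of Structure Learning

Ding et al. [2] estimate higher-order binary CRFs with structured penalties, but computational guarantees have mostly been studied for MRFs. Bresler [3] learns bounded-degree pairwise models in nearly quadratic time. Klivans and Meka [4] and Hamilton et al. [5] handle order $k$ in time $p^{O(k)}$, and [4, 6] give evidence that this is necessary. Gaitonde et al. [7] achieve $O(p^2\log p)$ at every order by observing Glauber dynamics in place of i.i.d. samples. In junta learning, parity barriers are also removed by smoothing, where a random bias or field is drawn once and shared by all samples [8, 9]. In a CRF the field is redrawn in every sample, so the biases that smoothing exploits can average to zero.

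We measure cost in the statistical query (SQ) model [10]. An algorithm adaptively submits functions $\phi(X,Y)\in[-1,1]$. It receives their expectations up to an adversarial error $\tau$, and must succeed with probability at least $2/3$. Its *cost* is the number of queries divided by $\tau^2$.

**Theorem 1.** *Suppose that $\nu$ has finite support, and let $b\neq0$. There is an integer $M=M(\nu,b)$ such that for every $k\ge M$ there are constants $\alpha,\lambda,c>0$, depending only on $(\nu,b,k)$, with the following property. If the covariates are i.i.d. from $\nu$ and $p\ge k$, then every SQ algorithm that recovers the graph on $\mathcal M_p(k-1,\alpha,\lambda)$ has cost at least*

$$c\,p^{k/M}.$$

*This holds even if $\nu$ is known, every $b_s$ lies in $\{b,b/2\}$, and the algorithm only has to decide whether the graph is empty.*

**Theorem 2.** *Suppose that $\nu$ has infinite support and that the covariates follow a known law (2). There is a constant $K=K(\nu,d,\alpha,\lambda)$ such that the following statements hold on $\mathcal M_p(d,\alpha,\lambda)$.*

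**(a)** *(Queries) An SQ algorithm of cost at most $Kp^2$ recovers the graph.*

**(b)** *(Samples) For $\delta\in(0,1/2)$, the graph is recovered with probability at least $1-\delta$ from $n=\lceil K\log(p/\delta)\rceil$ i.i.d. samples, in time at most $Kp^2n$.*

Here arithmetic operations, exponentials and evaluations of $\psi_{uv}$ take unit time. The two theorems together classify all laws $\nu$.

**Corollary 1.** *Suppose that the covariates are i.i.d. from a known law $\nu$. Then graph recovery on $\mathcal M_p(d,\alpha,\lambda)$ has polynomial SQ cost, with an exponent independent of $(d,\alpha,\lambda)$, if and only if $\nu$ has infinite support.*

**(Remark 1)** Gaussian, exponential, beta, Poisson and negative binomial covariates fall under Theorem 2. Bernoulli, binomial and truncated Poisson covariates fall under Theorem 1.

**(Remark 2)** For Theorem 1, we draw $e^H$ at random, as a mixture of product measures with heavy-tailed stable weights. The average of this CRF over the weights has independent nodes. The underlying identity is familiar from the random energy model [13] and from nested logit models [14]. A single draw has nearly independent low-order marginals, and finite support lets us correct them exactly. Topological arguments play a similar role in the construction of spherical designs [15].

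**(Remark 3)** For Theorem 2, infinite support permits analytic continuation in the covariates, as in the identification of mixed logit models [16]. This gives access to all exponential moments of the effective field at a node. A maximum principle shows that these moments must react to the covariate of some undiscovered neighbor. We then screen and prune, as in [3].

**(Remark 4)** The constant $K$ comes from a compactness argument, and we do not claim that the algorithm is practical. Our lower bounds are unconditional, but they concern SQ algorithms only.

## 4 Examples

**A parity exposed by its covariates.** Let $H=\theta y^I$ with $|I|\ge3$ and $\theta\ne0$. Let every $b_s$ equal $1$, and let the covariates be i.i.d. and symmetric. Fix $s\in I$, and put $\eta=\tanh\theta$, $T_u=\tanh X_u$ and $\Pi=\prod_{u\in I\setminus s}T_u$. Then $\mathbb E[Y_s\mid X]=(T_s+\eta\Pi)/(1+\eta T_s\Pi)$. For $t\in I\setminus s$, averaging over the sign of $\Pi$ gives

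$$\mathbb E[Y_s\mid X_s,X_t]=T_s-\eta^2T_s(1-T_s^2)\,\mathbb E\Big[\frac{\Pi^2}{1-\eta^2T_s^2\Pi^2}\,\Big|\,X_s,X_t\Big].$$

This varies with $|X_t|$, so a statistic of two nodes detects the factor as soon as $|X_t|$ is not constant. The standard hard instance therefore does not prove Theorem 1.

**Covariates that expose nothing.** Infinite support does not suffice if the covariates arise in other ways.

**Theorem 3.** *Fix $m\ge2$ and $\theta\ne0$. Deciding whether the graph is empty has SQ cost $\Omega(p^m)$ in each of the following settings.*

**(a)** *(Generative covariates) The joint density is proportional to $\exp\{H(y)+\langle x,y\rangle-\|x\|_2^2/2\}$, where $H=0$ or $H=\theta y^I$ for an unknown set $I$ of size $m$.*

**(b)** *(Shared covariates) There are $p$ i.i.d. covariates with any law $\nu$. Each $X_i$ acts with coefficient $1$ on two responses $Y_i,Y_i'$. Either $H=0$, or $H=\log\big(1+\frac12\prod_{i\in I}\frac{y_i-y_i'}2\big)$ for an unknown set $I$ of size $m$.*

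In (a), the conditional law is (1) with $b_s=1$, and each covariate is Gaussian given the other variables. This is the setting of [1, Theorem 2]. Let $\nu=\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$. When $H=\theta y^I$, the covariates have density $1+\tanh\theta\prod_{s\in I}\tanh x_s$ with respect to $\nu^p$. Replacing this density by $1$ leaves the CRF unchanged, yet by Theorem 2 it lowers the cost to $O(p^2)$. So the two specifications of Section 2.1 can give the same conditional model very different costs.

## References

[1] E. Yang, P. Ravikumar, G. I. Allen and Z. Liu. Conditional random fields via univariate exponential families. *NIPS*, 2013.

[2] S. Ding, G. Wahba and X. Zhu. Learning higher-order graph structure with features by structure penalty. *NIPS*, 2011.

[3] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[4] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

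[5] L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NIPS*, 2017.

[6] G. Bresler, D. Gamarnik and D. Shah. Structure learning of antiferromagnetic Ising models. *NIPS*, 2014.

[7] J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

[8] A. T. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

[9] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764.

[10] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[11] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

[12] I. Diakonikolas, D. M. Kane and Y. Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. arXiv:2206.04589.

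[13] D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 1987.

[14] N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory*, 1997.

[15] A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.*, 2013.

[16] J. T. Fox, K. Kim, S. P. Ryan and P. Bajari. The random coefficients logit model is identified. *J. Econometrics*, 2012.

# Appendix

## A Proof of Theorem 1

Let $\mathcal X$ be the support of $\nu$, and let $\ell=|\mathcal X|\ge2$. An isolated node with coefficient $b/2$ and no intercept has the law

$$\mu(x,y)=\nu(x)\frac{e^{bxy/2}}{2\cosh(bx/2)}\qquad\text{on }\ \mathcal U=\mathcal X\times\{-1,1\}.$$

The proof rests on two lemmas. The first is the construction. The second is a standard hiding argument in the style of [11, 12].

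**Lemma 1.** *There is an integer $M=M(\nu,b)$ with the following property. For every $r\ge1$, some CRF (1) on $m=Mr$ nodes, with all $b_s=b$ and covariate law $\nu^m$, has a non-empty graph, while any $r$ of the pairs $(X_s,Y_s)$ have joint law $\mu^r$.*

**Lemma 2.** *Let $\mu$ be any probability law. Let $Q\neq\mu^m$ have a bounded density with respect to $\mu^m$, and suppose that all its marginals on $r$ coordinates equal $\mu^r$. For $I\subseteq\{1,\dots,p\}$ of size $m$, let $P_I$ place $Q$ on $I$ and independent copies of $\mu$ elsewhere. Then distinguishing $\mu^p$ from an unknown $P_I$ has SQ cost at least $(p/m)^{r+1}/(3\chi^2)$, where $\chi^2=\chi^2(Q\,\|\,\mu^m)$.*

Given $k\ge M$, take $r=\lfloor k/M\rfloor$, and let $Q$ be the joint law from Lemma 1. The laws $\mu^p$ and $P_I$ are CRFs (1) with covariate law $\nu^p$ and degree at most $k-1$. Their non-zero coefficients come from a finite list that does not depend on $p$. Hence they all lie in one class $\mathcal M_p(k-1,\alpha,\lambda)$. Only $\mu^p$ has an empty graph. Since $r+1>k/M$, Lemma 2 proves the theorem. ∎

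### A.1 Proof of Lemma 1

*A stable identity.* For $0<\gamma<1$, let $\xi_j$ be i.i.d. positive $\gamma$-stable variables, so that $\mathbb Ee^{-t\xi_j}=e^{-t^\gamma}$. Given finitely many $c_j>0$, put $S=\sum_jc_j\xi_j$ and $\Sigma=\sum_jc_j^\gamma$. For $0\le\eta<\gamma$,

$$\mathbb E\big[c_j\xi_jS^{\eta-1}\big]=\frac{\Gamma(1-\eta/\gamma)}{\Gamma(1-\eta)}\;c_j^\gamma\,\Sigma^{\eta/\gamma-1}. \tag{3}$$

To see this, note that $\mathbb E[c_j\xi_je^{-tS}]=\gamma c_j^\gamma t^{\gamma-1}e^{-t^\gamma\Sigma}$, and integrate over $t>0$ against $t^{-\eta}/\Gamma(1-\eta)$.

*One node.* For $a\in\mathbb R$, define functions on $\mathcal U$ by

$$G_a(x,y)=\frac{e^{(a+bx)y}}{(2\cosh(a+bx))^{3/4}},\qquad G_*(x,y)=\frac{e^{bxy/2}}{(2\cosh(bx/2))^{1/2}}.$$

We claim that there are a finite set $\mathcal A\subset\mathbb R$ and weights $\sigma_a>0$ such that

$$\sum_{a\in\mathcal A}\sigma_aG_a=G_*,\qquad \operatorname{span}\{G_a:a\in\mathcal A\}=\mathbb R^{\mathcal U}. \tag{4}$$

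We first show that the $G_a$, $a\in\mathbb R$, span $\mathbb R^{\mathcal U}$. Suppose that $\sum_{x,y}c(x,y)G_a(x,y)=0$ for all $a$. With $z=e^{2a}$ and $\zeta_x=e^{2bx}$, this reads

$$\sum_{x\in\mathcal X}e^{-bx/4}\big(c(x,-1)+c(x,1)\zeta_xz\big)(1+\zeta_xz)^{-3/4}=0,\qquad z>0.$$

The identity extends analytically to the upper half-plane. The points $-1/\zeta_x$ are distinct. As $z\to-1/\zeta_x$, every term except the $x$-th has bounded derivative. The $x$-th has unbounded derivative unless $c(x,\pm1)=0$. Hence $c=0$.

Next, take independent $\frac12$-stable variables $\xi_1,\xi_{-1}$, and write $\xi_y=Re^{ay}$ with $R>0$. The random variable $a$ has a positive density on $\mathbb R$. Applying (3) with $\gamma=\frac12$, $\eta=\frac14$ and $c_y=e^{bxy}$ shows that $\mathbb E[R^{1/4}G_a]$ is a positive multiple of $G_*$.

It follows that $G_*$ is interior to the convex cone generated by the $G_a$. Otherwise, some non-zero linear functional would be non-negative on the cone and non-positive at $G_*$. It would vanish at $G_a$ for almost every $a$, and then by continuity for every $a$, contradicting the spanning property.

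Choose a finite spanning family $\{G_a\}_{a\in\mathcal A_0}$. For small $t>0$, the function $G_*-t\sum_{a\in\mathcal A_0}G_a$ lies in the cone, so it is a finite non-negative combination of the $G_a$. This proves (4).

*Coordinates for the marginals.* Choose an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{2\ell-1}$ of $L^2(\mu)$ whose first $\ell$ elements span the functions of $x$ alone. Then $\mathbb E_\mu[\phi_j\mid X]=0$ for $j\ge\ell$. By (4), there are functions $\tilde\phi_j$ on $\mathcal A$, with $\tilde\phi_0=1$, such that

$$\sum_{a\in\mathcal A}\sigma_a\tilde\phi_j(a)G_a=G_*\phi_j. \tag{5}$$

Let $B\ge1$ bound all $|\phi_j|$ and $|\tilde\phi_j|$. For $i\in\{0,\dots,2\ell-1\}^m$, write $\phi_i$ and $\tilde\phi_i$ for the corresponding tensor products.

Let $\mathcal I$ be the set of multi-indices with at most $r$ non-zero entries, at least one of which is $\ge\ell$. The covariates already have law $\nu^m$. So it suffices to find a CRF under which $\mathbb E\phi_i=0$ for all $i\in\mathcal I$.

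Put $\Lambda=(2e\ell BM)^r$, with $M$ to be chosen below. Since $\sum_{j\le r}\binom mj\le(eM)^r$, we have $|\mathcal I|B^r\le\Lambda$.

*A random family of CRFs.* Draw i.i.d. $\frac14$-stable variables $\xi_a$, indexed by $a\in\mathcal A^m$, and put $\sigma_a=\prod_u\sigma_{a_u}$. For $v\in\mathbb R^{\mathcal I}$ with $\|v\|_\infty\le1/(2\Lambda)$, define

$$T_v(a)=1+\sum_{i\in\mathcal I}v_i\tilde\phi_i(a)\in\big[\tfrac12,\tfrac32\big],\qquad e^{H_v(y)}=\sum_{a\in\mathcal A^m}\xi_a\big(\sigma_aT_v(a)\big)^4e^{\langle a,y\rangle}.$$

Let $Q_v$ be the joint law given by $H_v$, coefficients $b_s=b$ and covariate law $\nu^m$. Set $F_i(v)=\mathbb E_{Q_v}\phi_i$. We seek a draw of $\xi$ for which the map $F$ has a zero.

*The mean.* Let $Z_a(x)=\prod_u2\cosh(a_u+bx_u)$ and $P_a(y\mid x)=e^{\langle a+bx,y\rangle}/Z_a(x)$. Then

$$Q_v(y\mid x)=\sum_a\rho_v(a\mid x)P_a(y\mid x),\qquad\rho_v(a\mid x)\propto\xi_a(\sigma_aT_v(a))^4Z_a(x).$$

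By (3) with $\gamma=\frac14$ and $\eta=0$,

$$q_v(a\mid x):=\mathbb E_\xi\,\rho_v(a\mid x)\propto\sigma_aT_v(a)Z_a(x)^{1/4}.$$

Now $Z_a(x)^{1/4}P_a(y\mid x)=\prod_uG_{a_u}(x_u,y_u)$. So by (5), as a function of $y$, the average $\mathbb E_\xi Q_v(y\mid x)$ is proportional to

$$\mu^m(y\mid x)\Big(1+\sum_{i\in\mathcal I}v_i\phi_i(x,y)\Big).$$

This expression already sums to one, because $\mathbb E_{\mu^m}[\phi_i\mid X]=0$ for $i\in\mathcal I$. Orthonormality now gives

$$\mathbb E_\xi F(v)=v. \tag{6}$$

*The variance.* Fix $i$ and $v$. We have $F_i(v)=\mathbb E_{x\sim\nu^m}f_x$, where

$$f_x=\sum_a\rho_v(a\mid x)g_x(a),\qquad g_x(a)=\sum_yP_a(y\mid x)\phi_i(x,y),\qquad|g_x|\le\Lambda.$$

Given $x$ and $x'$, let $A=\{a:q_v(a\mid x)>q_v(a\mid x')\}$. Define $\bar f_x$ like $f_x$, but with $\rho_v(\cdot\mid x)$ conditioned on $A$. Define $\bar f_{x'}$ with $\rho_v(\cdot\mid x')$ conditioned on $A^c$. If the conditioning set is empty, use the value $0$.

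The variables $\bar f_x$ and $\bar f_{x'}$ depend on disjoint sets of the $\xi_a$, so they are independent. Moreover,

$$\mathbb E_\xi|f_x-\bar f_x|\le2\Lambda\,q_v(A^c\mid x),\qquad\mathbb E_\xi|f_{x'}-\bar f_{x'}|\le2\Lambda\,q_v(A\mid x').$$

Since $q_v\le3q_0$, we obtain

$$\operatorname{Cov}_\xi(f_x,f_{x'})\le4\Lambda^2\sum_a\min\{q_v(a\mid x),q_v(a\mid x')\}\le12\Lambda^2\sum_a\sqrt{q_0(a\mid x)\,q_0(a\mid x')}.$$

The law $q_0$ is a product of the one-node laws $q(a\mid x)\propto\sigma_a\cosh^{1/4}(a+bx)$. Averaging over independent $x,x'\sim\nu^m$ therefore yields

$$\operatorname{Var}_\xi F_i(v)\le12\Lambda^2\beta^m,\qquad\beta=\mathbb E_{x,x'\sim\nu}\sum_{a\in\mathcal A}\sqrt{q(a\mid x)\,q(a\mid x')}. \tag{7}$$

For $x\neq x'$, the ratio $\cosh(a+bx)/\cosh(a+bx')$ is strictly monotone in $a$. As $|\mathcal A|\ge2$, the laws $q(\cdot\mid x)$ and $q(\cdot\mid x')$ differ. Hence $\beta<1$.

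*Smoothness.* Let $\langle\cdot\rangle$ denote the average under $\rho_0(\cdot\mid x)$. Then $f_x=\langle T_v^4g_x\rangle/\langle T_v^4\rangle$. The denominator is at least $1/16$, and $|T_v-1|\le\Lambda\|v\|_\infty$. By Taylor's theorem, there is an absolute constant $C$ such that, for every draw of $\xi$,

$$\|F(v)-F(0)-Jv\|_\infty\le C\Lambda^3\|v\|_\infty^2, \tag{8}$$

where $J$ is the Jacobian of $F$ at $0$.

*Exact correction.* Choose $M$ so large that

$$2e\ell BM\ge2C+3\qquad\text{and}\qquad(2e\ell BM)^{24}\beta^M<1/24.$$

This choice depends only on $\nu$ and $b$. Put $\varepsilon=\Lambda^{-5}$.

Consider the event that $\|F(v)-v\|_\infty\le\varepsilon^2$ at $v=0$ and at each point $v=\varepsilon e_i$, where $e_i$ is a coordinate vector. It involves at most $2\Lambda^2$ scalar inequalities. By (6), (7) and Chebyshev's inequality, it fails with probability at most

$$2\Lambda^2\cdot12\Lambda^2\beta^m\varepsilon^{-4}=24\Lambda^{24}\beta^m<1.$$

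Fix a draw of $\xi$ in this event. By (8), $\|\varepsilon(Je_i-e_i)\|_\infty\le(2+C\Lambda^3)\varepsilon^2$ for each $i$. Summing over at most $\Lambda$ coordinates and using (8) again, we find that for all $\|v\|_\infty\le\varepsilon$,

$$\|F(v)-v\|_\infty\le(2C+3)\Lambda^4\varepsilon^2\le\varepsilon.$$

Thus $v\mapsto v-F(v)$ maps the cube $[-\varepsilon,\varepsilon]^{\mathcal I}$ continuously into itself. Brouwer's theorem gives a point $v$ with $F(v)=0$.

*The graph is non-empty.* If $H_v$ had no edge, the log-odds of $Y_1$ given $X_1=x$ would equal $2bx$ plus a constant. Under $\mu$ they equal $bx$. These cannot agree at two points of $\mathcal X$. ∎

### A.2 Proof of Lemma 2

Let $\phi=\sum_T\phi_T$ be the orthogonal (Hoeffding) decomposition of a query under $\mu^p$. Then $\sum_T\|\phi_T\|_2^2\le1$. The function $dP_I/d\mu^p-1$ has squared norm $\chi^2$, and its components vanish unless $T\subseteq I$ and $|T|>r$. By Cauchy–Schwarz,

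$$(\mathbb E_{P_I}\phi-\mathbb E_{\mu^p}\phi)^2\le\chi^2\sum_{T\subseteq I,\ |T|>r}\|\phi_T\|_2^2.$$

For uniformly random $I$, the right side has mean at most $\chi^2(m/p)^{r+1}$.

Let the oracle answer $\mathbb E_{\mu^p}\phi$ whenever this is within its tolerance. Fix the algorithm's random bits, and consider the queries it makes under $\mu^p$. By Markov's inequality and a union bound, the run under $P_I$ differs with probability at most $\mathrm{cost}\cdot\chi^2(m/p)^{r+1}$. Success with probability $2/3$ under both hypotheses requires this to be at least $1/3$. ∎

## B Proof of Theorem 2

All constants in this section depend only on $(\nu,d,\alpha,\lambda)$. For $T\subseteq V$, let

$$\omega_T(x)=\exp\Big\{-\sum_{(u,v)\in E':\ \{u,v\}\cap T\ne\emptyset}\psi_{uv}(x_u,x_v)\Big\}.$$

The measure $\omega_T(x)P(dx)$ is the product of $\nu^T$ and a finite measure on the other coordinates. Put $\kappa=e^{\lambda d(d+1)}$. If $T\subseteq T'$ and $|T'|\le d+1$, then both $\omega_T$ and $\omega_T/\omega_{T'}$ lie in $[\kappa^{-1},\kappa]$.

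Fix a node $s$. For a set $S\ni s$ with $|S|\le d$, a node $t\notin S$ and thresholds $c\in\mathbb Q^{S\cup t}$, define

$$D(S,t,c)=\mathbb E\Big[Y_s\,\omega_{S\cup t}(X)\,\big(\mathbf 1\{X_t\le c_t\}-\nu((-\infty,c_t])\big)\prod_{u\in S}\mathbf 1\{X_u\le c_u\}\Big].$$

For a finite set $\mathcal T\subset\mathbb Q$, let $\Delta(S,t)$ be the maximum of $|D(S,t,c)|$ over $c\in\mathcal T^{S\cup t}$.

**Lemma 3.** *There are a finite set $\mathcal T$ and a constant $\tau_0>0$, depending only on $(\nu,d,\alpha,\lambda)$, with the following property. Whenever $s\in S\subsetneq N(s)\cup\{s\}$, some $t\in N(s)\setminus S$ has $\Delta(S,t)\ge\tau_0$.*

**Lemma 4.** *There is a constant $L$ such that, for each $S\ni s$ with $|S|\le d$, at most $L$ nodes $t$ have $\Delta(S,t)\ge\tau_0/3$.*

Given these lemmas, the algorithm treats each node $s$ in two stages.

*Screening.* Grow a tree of sets, of depth $d$, from the root $\{s\}$. At a set $S$, estimate every $\Delta(S,t)$ to within $\tau_0/3$. Add the child $S\cup\{t\}$ if the estimate is at least $2\tau_0/3$.

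By Lemma 4, the tree has at most $(L+1)^d$ vertices. The union $\widehat S$ of its sets therefore has at most $(L+1)^d$ elements. By Lemma 3 and induction, $N(s)\cup\{s\}$ is a vertex of the tree. Hence $N(s)\subseteq\widehat S$.

*Pruning.* Let $f(y)=\sum_{C\ni s}\theta_Cy^{C\setminus s}$, which depends only on $y_{N(s)}$. Write $y^{(t)}$ for $y$ with coordinate $t$ flipped. Parseval's identity gives

$$\max_y|f(y)-f(y^{(t)})|\ge2\alpha\qquad\text{for all }t\in N(s). \tag{9}$$

Fix $x_0$ in the support of $\nu$, and let $I_0=[x_0-\alpha/(8\lambda),\,x_0+\alpha/(8\lambda)]$. Set

$$p_\pm(y)=P\big(Y_s=\pm1,\ Y_{\widehat S\setminus s}=y,\ X_s\in I_0\big).$$

Given all other variables, the odds of $Y_s=1$ are $e^{2(f(Y)+b_sX_s)}$. So $\frac12\log(p_+(y)/p_-(y))$ is within $\alpha/8$ of $f(y)+b_sx_0$.

The probabilities $p_\pm(y)$ are bounded below by a positive constant. Indeed, $P(X_u\in I_0\mid X_{V\setminus u})\ge e^{-2\lambda d}\nu(I_0)$, and when $X_u\in I_0$ the conditional odds of $Y_u$ are bounded above and below. Queries of constant tolerance therefore estimate $f(y)+b_sx_0$ to within $\alpha/4$.

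Keep $t\in\widehat S\setminus s$ if flipping $y_t$ changes this estimate by more than $\alpha$ for some $y$. A non-neighbor changes it by at most $\alpha/2$. By (9), a neighbor changes it by at least $3\alpha/2$ for some $y$. We thus recover $N(s)$.

*Cost.* Over all $s$, the algorithm makes $O(p^2)$ queries of constant range and tolerance, which proves (a). All queries that an accurate run can make belong to a fixed family of size $p^{O(1)}$. By Hoeffding's inequality and a union bound, $O(\log(p/\delta))$ samples answer all of them with probability at least $1-\delta$. Each query takes constant time per sample. Aborting if a vertex has more than $L$ children enforces the time bound, which proves (b). ∎

### B.1 Proof of Lemma 3

Write $N=N(s)$, $R=S\setminus s$ and $U=N\setminus R\ne\emptyset$.

*Local form.* Sum (1) over the responses outside $N\cup\{s\}$. The conditional law of $(Y_s,Y_N)$ given $X=x$ is then proportional to

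$$w(y_N)\exp\Big\{y_sf(y_N)+\sum_{u\in N\cup s}b_ux_uy_u\Big\}.$$

Here $w$ is a probability vector that depends only on the covariates outside $N\cup\{s\}$. Flipping one coordinate changes $\log w$ by at most $2\lambda$. Hence $w$ lies in the compact set $\mathcal W$ of probability vectors with all entries at least $2^{-d}e^{-2\lambda d}$.

It follows that $\mathbb E[Y_s\mid X=x]=\tanh(b_sx_s+a_w(x_N))$, where

$$a_w(x_N)=\frac12\log\frac{\sum_yw(y)\exp\{f(y)+\sum_{u\in N}b_ux_uy_u\}}{\sum_yw(y)\exp\{-f(y)+\sum_{u\in N}b_ux_uy_u\}}\in[-\lambda,\lambda].$$

Let $\pi$ be the image of the measure $\omega_{N\cup s}P$ under $w$. For $t\in U$, let $\pi_t$ be the image of $\omega_{S\cup t}P$ under $(x_{U\setminus t},w)$. Then

$$\kappa^{-1}\le\pi(\mathcal W)\le\kappa,\qquad\kappa^{-1}\,\nu^{U\setminus t}\otimes\pi\le\pi_t\le\kappa\,\nu^{U\setminus t}\otimes\pi. \tag{10}$$

Define

$$\Psi_t(x_S,x_t)=\int\tanh\big(b_sx_s+a_w(x_N)\big)\,d\pi_t(x_{U\setminus t},w).$$

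In this notation,

$$D(S,t,c)=\int_{x\le c}\Big(\Psi_t(x_S,x_t)-\int\Psi_t(x_S,\cdot)\,d\nu\Big)\,d\nu^{S\cup t}(x). \tag{11}$$

*Reduction to a qualitative claim.* Fix $|R|$ and $|U|$. Consider all tuples $(f,b_{N\cup s},\pi,(\pi_t)_{t\in U})$ that satisfy $|f|\le\lambda$, $\alpha\le|b_u|\le\lambda$, (9) and (10). Give the measures the weak topology. The bounds (10) imply tightness and are preserved under weak limits, so this set of tuples is compact.

Along a convergent sequence of tuples, $\Psi_t$ converges pointwise, because its integrand is bounded and jointly continuous. By dominated convergence, each expression (11) is continuous in the tuple.

It therefore suffices to show that every tuple has $D(S,t,c)\ne0$ for some $t\in U$ and some rational $c$. A finite subcover then provides $\mathcal T$, and the minimum of $\max_t\Delta(S,t)$ provides $\tau_0$. There are only finitely many choices of $|R|$ and $|U|$.

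Suppose, for a contradiction, that all these quantities vanish for some tuple.

*Analytic continuation.* By (11) and continuity, $\Psi_t$ does not depend on $x_t$ on the set $(\operatorname{supp}\nu)^{S\cup t}$.

As a function of any one variable $z=e^{2b_ux_u}$, the integrand of $\Psi_t$ has the form $(c_1+c_2z)/(1+c_3z)$. Since $f$ is bounded and $w\in\mathcal W$, there is a constant $C_0$ with $|c_1|,|c_2|\le C_0$ and $C_0^{-1}\le c_3\le C_0$. Hence $\Psi_t$ is holomorphic in $z$ on the Riemann sphere with the interval $[-C_0,-C_0^{-1}]$ removed.

The support of $\nu$ is infinite, so its image under $x_u\mapsto z$ has an accumulation point in $[0,\infty]$. Apply the identity theorem to one coordinate at a time. It shows that $\Psi_t$ does not depend on $x_t$ anywhere on $\mathbb R^{S\cup t}$.

*Pinning the known neighbors.* By (9), there is $y_R^*$ for which $f(y_R^*,\cdot)$ is not constant. Let $b_ux_uy_u^*\to+\infty$ for all $u\in R$. Then $a_w$ converges to a function $a_w^*(x_U)$, given by the same formula with the sums restricted to $y_R=y_R^*$. For every $w\in\mathcal W$, this function has two properties.

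1. It is real-analytic and not constant, since its limits at the corners of $\mathbb R^U$ are the values $f(y_R^*,y_U)$.
2. On each coordinate line it is constant or strictly monotone, since $e^{2a_w^*}$ is a ratio of affine functions of $e^{2b_tx_t}$ with positive coefficients.

By bounded convergence, $\int\tanh(h+a_w^*)\,d\pi_t$ does not depend on $x_t$, for any real $h$. For $h<-\lambda$,

$$\tanh(h+a_w^*)=-1+2\sum_{j\ge1}(-1)^{j-1}e^{2jh}e^{2ja_w^*}.$$

Comparing coefficients shows that $\int e^{2ja_w^*}\,d\pi_t$ does not depend on $x_t$, for any $j\ge1$. Set

$$E_j=\int e^{2ja_w^*}\,d(\nu^U\otimes\pi),\qquad E_{j,t}(x_t)=\int e^{2ja_w^*}\,d(\nu^{U\setminus t}\otimes\pi).$$

Using both inequalities for $\pi_t$ in (10), we obtain

$$E_{j,t}(x_t)\le\kappa^2E_j\qquad\text{for all }x_t\in\mathbb R,\ t\in U,\ j\ge1. \tag{12}$$

*A maximum principle.* Choose support points $x_-<x_+$ such that $J=[x_-,x_+]$ has $\nu(J^c)\le1/(2d\kappa^2)$. Let $m_w$ be the maximum of $a_w^*$ on the box $J^U$. By (12), the region outside the box contributes at most half of $E_j$. Hence

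$$E_j\le2\int e^{2jm_w}\,d\pi. \tag{13}$$

We claim that for each $w$ there are a vertex $v$ of the box, a node $t\in U$ and a point $x'\in\{x_--1,\,x_++1\}$ such that $a_w^*(v_{U\setminus t},x')>m_w$.

By property 2, both the maximum and the minimum over the box are attained at vertices. If the claim failed, $a_w^*$ would be constant on every coordinate line through a maximizing vertex. All adjacent vertices would then be maximizers, and so would all vertices. Thus $a_w^*$ would be constant on the box, contradicting property 1.

By compactness of $\mathcal W$, the best excess over $m_w$ is at least some $2\varepsilon>0$, uniformly in $w$. The functions $a_w^*$ are uniformly Lipschitz, so the excess stays above $\varepsilon$ within a fixed distance of $v_{U\setminus t}$. This neighborhood has $\nu^{U\setminus t}$-measure at least some $c_0>0$, because $x_\pm$ are support points. Together with (12) and (13), this gives

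$$c_0\,e^{2j\varepsilon}\int e^{2jm_w}\,d\pi\ \le\ \sum_{t\in U}\sum_{x'}E_{j,t}(x')\ \le\ 4d\kappa^2\int e^{2jm_w}\,d\pi.$$

Letting $j\to\infty$ gives a contradiction. ∎

### B.2 Proof of Lemma 4

At most $d^2$ nodes are adjacent to $S$ in $E'$. For every other $t\notin S$, we have $\omega_{S\cup t}=\omega_S\,\omega_{\{t\}}$. Fix the thresholds on $S$ and a common threshold $c'\in\mathcal T$ for these $t$. Then $D(S,t,c)=\mathbb E[\Phi\zeta_t]$, where

$$\Phi=Y_s\,\omega_S(X)\prod_{u\in S}\mathbf 1\{X_u\le c_u\},\qquad\zeta_t=\omega_{\{t\}}(X)\big(\mathbf 1\{X_t\le c'\}-\nu((-\infty,c'])\big).$$

Both are bounded by $\kappa$. We have $\mathbb E[\zeta_t\mid X_{V\setminus t}]=0$, and $\zeta_t$ depends only on $X_t$ and its neighbors in $E'$. Hence $\zeta_t$ and $\zeta_{t'}$ are orthogonal whenever $t\ne t'$ are not adjacent in $E'$.

Color the graph $E'$ properly with $d+1$ colors, and apply Bessel's inequality within each color class. This gives $\sum_tD(S,t,c)^2\le(d+1)\kappa^4$. Summing over the choices of thresholds, we may take

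$$L=d^2+\big\lceil9(d+1)\kappa^4|\mathcal T|^{d+1}/\tau_0^2\big\rceil.\qquad∎$$

## C Proof of Theorem 3

For (a), let $\mu$ be the law under which $Y$ is a uniform sign and $X\mid Y\sim\mathcal N(Y,1)$. When $H=\theta y^I$, the pairs indexed by $I$ have density $1+\tanh(\theta)\,y^I$ with respect to $\mu^m$. The other pairs are independent copies of $\mu$. Any $m-1$ pairs have law $\mu^{m-1}$, so Lemma 2 applies with $r=m-1$.

For (b), let $\mu$ be the law of $(X_i,Y_i,Y_i')$ when $H=0$, and put $g_i=(Y_i-Y_i')/2$. Since $\mathbb E_\mu[g_i\mid X_i]=0$, multiplying by $1+\frac12\prod_{i\in I}g_i$ leaves the conditional normalizing constant unchanged. The triples indexed by $I$ therefore have exactly this density with respect to $\mu^m$, and any $m-1$ of them have law $\mu^{m-1}$.

The function $H$ is not identically zero, but it vanishes whenever $y_i=y_i'$ for some $i\in I$. Since $m\ge2$, it is not affine, so its graph has an edge. Lemma 2 again applies with $r=m-1$. ∎
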